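# On Estimating the Trade-off in Invariant Representation Learning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal trade-off between utility and invariance is a benchmark for representation learners, and in practice it must be estimated from data. Sadeghi, Dehdashtian and Boddeti (2022) gave a closed form for this trade-off over kernel encoders. They bounded the error of its empirical version by $O(rM/\sqrt n)$, where $r$ is the embedding dimensionality, $M$ bounds the squared encoder outputs, and $n$ is the sample size. This leaves two questions: 1) *How far can the bound be improved, by any estimator?* and 2) *Is locating the trade-off as hard as attaining it?* For encoders with bounded fourth moments, $r\le M$ and $n\gtrsim M\log^2M$, we prove that the minimax error is $(rM)^{1/4}/\sqrt n$ up to logarithmic factors. The lower bound holds for Gaussian kernels. The upper bound is achieved by a semidefinite program and does not depend on the dimensions of the target and semantic attributes. In contrast, the error of the closed-form estimator and the minimax regret for learning an encoder are both $\sqrt{M/n}$, up to a logarithmic factor. The trade-off can therefore be located polynomially more accurately than it can be attained. An example shows that the fourth-moment condition cannot be dropped.

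## 1 Introduction

Applications in fairness, privacy and domain adaptation call for a representation $Z=\boldsymbol f(X)$ that predicts a target $Y$ and reveals little about a semantic attribute $S$. When these goals conflict, an invariant representation learning (IRepL) method should be judged against the best trade-off that the distribution permits. That comparison is only as reliable as the estimate of the trade-off.

Sadeghi et al. (2022) made the trade-off computable for encoders in a reproducing kernel Hilbert space (RKHS) $\mathcal H_X$. They measure dependence through cross-covariance operators, by $\mathrm{Dep}(\boldsymbol f(X),Y)=\sum_j\|\Sigma_{YX}f_j\|^2$ and likewise for $S$. For a regularization parameter $\gamma>0$, they optimize over

$$\mathcal A_r=\{(f_1,\dots,f_r):\ \mathrm{Cov}(f_i(X),f_j(X))+\gamma\langle f_i,f_j\rangle_{\mathcal H_X}=\delta_{ij}\}.$$

**Definition 1.** For $0\le\lambda\le 1$, the kernelized trade-off is

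$$\mathcal T_r(\lambda):=\max_{0\le j\le r}\ \sup_{\boldsymbol f\in\mathcal A_j}\big\{J(\boldsymbol f,\lambda):=(1-\lambda)\,\mathrm{Dep}(\boldsymbol f(X),Y)-\lambda\,\mathrm{Dep}(\boldsymbol f(X),S)\big\}.$$

For infinite-dimensional $\mathcal H_X$, allowing $j<r$ does not change the value, and this is their K-$\mathcal T_{\rm Opt}$. Replacing all covariances by empirical ones gives their closed-form estimator $\mathcal T_r^{\rm emp}(\lambda)$. Their Theorem 5 states an error bound of order $rM/\sqrt n$. For a kernel bounded by one, the available value of $M$ is $1/\gamma$, and their experiments search over $\gamma$ down to $10^{-6}$. The dependence on $M$ thus decides whether the bound is informative. We determine the best possible dependence on both $M$ and $r$, up to logarithms.

**Summary of Contributions:** i) We construct distributions on which every estimator of the trade-off has error $\tilde\Omega((rM)^{1/4}/\sqrt n)$ (Theorem 2). ii) We give an estimator that matches this bound under a fourth-moment condition, with no model for $(Y,S)$ given $X$, no eigengap, and no knowledge of the covariance of $X$ (Theorem 3). iii) We show that the closed-form solution is a nearly optimal learner of the encoder but a polynomially suboptimal estimator of the trade-off (Theorem 4). iv) We show that the minimax error rises to $\tilde\Theta(\sqrt{M/n})$ without the fourth-moment condition (Theorem 5).

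For accuracy $\epsilon$, the earlier bound asks for $r^2M^2/\epsilon^2$ samples. Under bounded fourth moments, locating the trade-off takes $\tilde O(M+\sqrt{rM}/\epsilon^2)$ samples, while the sample size for attaining it scales as $M/\epsilon^2$.

## 2 Related Work

### 2.1 Trade-Offs in Invariant Representation Learning

**Population Trade-Offs:** Sadeghi et al. (2019) and Zhao et al. (2022) obtained spectral descriptions of the trade-off under squared losses. Sadeghi et al. (2022) extended the spectral solution to kernel dependence measures, and Dehdashtian et al. (2024) used estimates of this kind to evaluate trained models. Theorem 5 of Sadeghi et al. (2022) is the best published finite-sample bound for Definition 1 that we know of, and we know of no published lower bound.

**Finite Samples:** Sharma et al. (2026) estimate the fairness-accuracy frontier of binary classification from soft labels, that is, observed conditional probabilities. We observe only $(X,Y,S)$. Kaleem (2026) shows that learning a linear concept eraser for Gaussian classes requires a number of labels proportional to the dimension. Our regret lower bound is a counterpart of that result for the kernelized objective.

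### 2.2 Estimation without Learning

**Scalar Targets:** The norm of a Gaussian mean is easier to detect than the mean is to estimate (Baraud, 2002). Kong and Valiant (2018) exploit this to estimate explained variance without fitting a predictor. Wang and Xu (2026) treat ridge bias curves and summarize them by energies in geometric spectral ranges. These functionals are quadratic in the signal, whereas the trade-off is a nonsmooth function of an indefinite operator.

**Matrix Targets:** The closest technical work is Thépaut and Verzelen (2021). For a $p\times q$ matrix with $p\ge q$, observed in independent standard Gaussian noise, they obtain the rate $(pq)^{1/4}$ for the operator norm and, up to logarithms, $q(pq)^{1/4}$ for the trace norm. Our lower bound embeds their trace-norm problem in IRepL, and we prove the version of their bound that the embedding needs. Their estimators do not apply here. Our label space may be infinite-dimensional, the noise has dependent entries with unknown covariance, and the trade-off is not a function of singular values. The main difficulty in Theorem 3 is to make $r$ take the place of the label dimension.

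### 2.3 Techniques

Priors with matching moments come from Lepski et al. (1999) and Cai and Low (2011). Fitting moments interval by interval is in the spirit of Han et al. (2018). Debiasing an estimated inverse covariance by a series follows Liu et al. (2017) and Kong and Valiant (2018). Our eigenvalue comparison is a form of the Birman–Schwinger principle.

## 3 Problem Setting

### 3.1 Notation

Positive absolute constants are denoted by $c$ and $C$ and may change between occurrences. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the $r$ largest singular values is $\|A\|_{(r)}$, so $\|A\|_{(r)}\le\min\{\sqrt r\|A\|_F,\|A\|_*\}$. We write $\mathrm{sym}(A)=(A+A^*)/2$.

For self-adjoint $B$, let $F_r(B)=\sup_\Pi\mathrm{Tr}[\Pi B]$, over orthogonal projections of rank at most $r$. For all operators used here, this is the sum of the $r$ largest positive eigenvalues, or of all of them if there are fewer. It satisfies $|F_r(B)-F_r(B')|\le\|B-B'\|_{(r)}$.

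### 3.2 Problem Setup

We observe $n$ independent copies of $(X,Y,S)$. The three RKHSs are separable, with feature maps $\phi$, $\psi_Y$ and $\psi_S$. Put $\psi=(\psi_Y(Y),\psi_S(S))$ and $\Sigma_\gamma=\Sigma_{XX}+\gamma I$, and define

$$G=\begin{bmatrix}G_Y\\ G_S\end{bmatrix}=\begin{bmatrix}\Sigma_{YX}\\ \Sigma_{SX}\end{bmatrix}\Sigma_\gamma^{-1/2},\qquad W=\begin{bmatrix}(1-\lambda)I&0\\0&-\lambda I\end{bmatrix},\qquad B=G^*WG.$$

An encoder belongs to $\mathcal A_j$ exactly when the vectors $\Sigma_\gamma^{1/2}f_i$ are orthonormal. In that case $J(\boldsymbol f,\lambda)=\mathrm{Tr}[\Pi B]$, where $\Pi$ projects onto their span. Hence $\mathcal T_r(\lambda)=F_r(B)$.

A learner returns a subspace of $\mathcal H_X$ of dimension $j\le r$. Its *regret* is $\mathcal T_r(\lambda)-J(\boldsymbol f,\lambda)$, where $\boldsymbol f\in\mathcal A_j$ is any basis of that subspace.

**Assumption 1.** The kernels $k_Y$ and $k_S$ are bounded by one. For some $M\ge2$, almost surely $\sup_{f\in\mathcal A_1}f(X)^2=\|\Sigma_\gamma^{-1/2}\phi(X)\|^2\le M$.

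This is the almost-sure form of the hypothesis of Sadeghi et al. (2022, Theorem 5). It holds with $M=1/\gamma$ if $k_X\le1$. Since $\|G^*e\|^2\le\mathrm{Var}\langle e,\psi\rangle$ for every $e$, it gives $\|G_Y\|_F,\|G_S\|_F\le1$.

**Assumption 2.** For some $\kappa\ge1$, every $f\in\mathcal A_1$ satisfies $\mathbb E(f(X)-\mathbb Ef(X))^4\le\kappa$.

Assumption 2 holds if the functions in $\mathcal H_X$ have kurtosis at most $\kappa$. Assumption 1 always implies it with $\kappa=4M$.

## 4 Choice of Hard Distributions

We make the target and the semantic attribute almost the same function of the input. Their contributions to $J$ then nearly cancel. Fix integers $M\ge3$ and $1\le q\le M$, and a matrix $\Theta\in\mathbb R^{q\times M}$. Let

$$X=(U,V)\sim\mathrm{Unif}\big(\{\pm1\}^q\times\{\pm1\}^M\big),\qquad Y=U+\Theta V+\xi,\qquad S=U+\xi',\tag{1}$$

where $\xi,\xi'\sim\mathcal N(0,I_q)$ are independent of each other and of $X$. Take $\gamma=1/M$ and

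$$k_X(x,x')=e^{-\|x-x'\|^2/(2M)},\qquad k_Y(y,y')=k_S(y,y')=e^{-\|y-y'\|^2/(2q)}.$$

**Lemma 1.** Model (1) satisfies Assumptions 1 and 2 with $\kappa=9$. Let $\lambda=1/2$ and $\varepsilon=\|\Theta\|_F/\sqrt q$. There are isometries $\iota_U:\mathbb R^q\to\mathcal H_X$ and $\iota_V:\mathbb R^M\to\mathcal H_X$ with orthogonal ranges, and a number $\alpha\in[c,1]$, none depending on $\Theta$, such that

$$\Big\|B-\frac\alpha q\big(\iota_U\Theta\iota_V^*+\iota_V\Theta^T\iota_U^*\big)\Big\|_*\le C\Big(\varepsilon^2+\frac{\varepsilon}{\sqrt M}\Big).\tag{2}$$

In particular, for $r\ge q$, the right side of (2) bounds $|\mathcal T_r(1/2)-\alpha\|\Theta\|_*/q|$.

*Proof.* The characters of the cube diagonalize $k_X$, and we expand $G_Y$ to first order around $G_S$. The calculation is in Appendix B. ∎

**Remark 1.** For $q=1$, the trade-off is essentially the length of an $M$-dimensional vector, while a good encoder must know its direction. This is the origin of the gap between locating and attaining the trade-off.

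## 5 Minimax Rate of the Kernelized Trade-Off

In all lower bounds, $M$ is an integer exceeding an absolute constant $M_0$, and procedures may be randomized.

**Theorem 2.** Let $1\le r\le M$ and $n\ge M\log^2M$. For every estimator $\widehat{\mathcal T}$, there is a distribution (1) with $q=r$ under which, with probability at least $1/3$,

$$|\widehat{\mathcal T}-\mathcal T_r(1/2)|\ \ge\ \frac{c}{\log^2(2r)}\,\frac{(rM)^{1/4}}{\sqrt n}.$$

*Proof.* We draw $\Theta$ as a sum of random rank-one matrices. Two laws for their weights with many equal moments give nearly indistinguishable samples but different trace norms. Appendix C has the full argument. ∎

This bound holds even though the law of $X$ is known. It can be matched when nothing beyond the two assumptions is known.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $n\ge CM\log(2n)$. For every $r\ge1$ and $\lambda\in[0,1]$ there is an estimator, using only the sample, the kernels and $(\gamma,\lambda,r,M,\kappa)$, such that with probability at least $0.9$,

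$$|\widehat{\mathcal T}-\mathcal T_r(\lambda)|\ \le\ C\log n\ \frac{(\kappa rM)^{1/4}}{\sqrt n}.$$

*Proof.* We first form three independent, nearly unbiased estimates of $G$. The first estimate selects about $k=\sqrt{rM/\kappa}$ label directions, and it determines the contribution of all other directions to the required accuracy. What remains is a known operator plus an unknown perturbation of rank $O(k)$. Its leading eigenvalues are controlled by $O(\log^2n)$ matrix moments, which the other two estimates measure without bias. We fit these moments by a semidefinite program and return the trade-off of the fitted model. Appendices D and E give the construction and its analysis. ∎

**Corollary 3.1.** *The Entire Trade-Off:* If $n\ge CM\log^2(2n)$, then with probability at least $1-1/n$ the curve $\mathcal T_r$ can be estimated uniformly on $[0,1]$ within $C(\kappa rM)^{1/4}(\log n)^{3/2}/\sqrt n$.

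*Proof.* Divide the sample into $\lceil C\log n\rceil$ parts. At each $\lambda=i/n$, take the median of the estimates from Theorem 3. Hoeffding's inequality and a union bound control all grid points, and $\mathcal T_r$ is 2-Lipschitz. ∎

### 5.1 Numerical Complexity

All operators in the estimator can be represented on the spans of the observed features, so Gram matrices suffice. The semidefinite program has polynomial size. Its unknowns are at most $n+1$ positive semidefinite blocks of order $O(\sqrt{rM})$, and its objective is a sum of $O(\log^2n)$ Ky Fan norms. We have not optimized or measured its running time.

### 5.2 Attaining the Trade-Off

The estimator of Theorem 3 returns a number and no encoder. The next theorem shows that an equally accurate encoder cannot be learned when $r\ll M$.

**Theorem 4.**

(i) Under Assumption 1, let $n\ge CM\log M$. With probability at least $0.9$, simultaneously for all $r$ and $\lambda$, both $|\mathcal T_r^{\rm emp}(\lambda)-\mathcal T_r(\lambda)|$ and the regret of the closed-form encoder are at most $C\sqrt{M\log M/n}$.

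For the next two parts, take model (1) with $q=1$, and let $\lambda=1/2$, $r\ge1$ and $n\ge M\log^2M$.

(ii) For every learner there is a $\Theta$ at which its regret is at least $c\sqrt{M/n}$ with probability at least $1/3$.

(iii) At $\Theta=0$ we have $\mathcal T_r(1/2)=0$, but $\mathcal T_r^{\rm emp}(1/2)\ge c\sqrt{M/n}$ with probability at least $1/3$.

*Proof.* Part (i) is a trace-norm perturbation bound. Part (ii) formalizes Remark 1. In part (iii), the closed form mistakes sampling noise for a useful invariant direction. See Appendix F. ∎

**Remark 2.** The choice $\lambda=1/2$ in Theorems 2 and 4(ii) is only a convenience. Replacing a label by $0$ independently with probability $1-p$ multiplies its block of $G$ by $p$ and adds no information. Doing so to the label with the larger weight extends both bounds to every $\lambda\in(0,1)$, with the factor $2\min\{\lambda,1-\lambda\}$.

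### 5.3 Role of the Fourth Moment

**Theorem 5.** Let $n\ge M$ and $r\ge1$. There are two distributions with scalar $X$, Gaussian kernels and $\gamma=1/M$ such that every estimator of $\mathcal T_r(1/2)$ has error at least $c\sqrt{M/n}$, with probability at least $1/3$, under one of them.

*Proof.* An event of probability about $1/M$ can carry a constant fraction of the variance of the optimal encoder. The frequency of this event can be learned only to relative accuracy $\sqrt{M/n}$. See Appendix G. ∎

With Theorem 4(i), this identifies the minimax error under Assumption 1 alone, up to a factor $\sqrt{\log M}$.

## 6 Conclusion

Up to logarithms, the factor $rM$ in the convergence bound of Sadeghi et al. (2022) can be lowered to $\sqrt M$ under their hypothesis, and to $(rM)^{1/4}$ under bounded fourth moments. Neither can be lowered further. The second improvement needs a different estimator and has no counterpart for learning the encoder.

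Three points remain open: the exact logarithmic factors, the optimal dependence on $\kappa$ between constant order and order $M$, and sample sizes below the thresholds in our theorems.

## Broader Impact

An audit that compares a model with the closed-form trade-off can report room for improvement where none exists, as Theorem 4(iii) shows. A debiased estimate makes such audits more reliable. Our guarantees concern the dependence measure in Definition 1 and do not certify full independence of $Z$ and $S$.

## A Results Used in the Proofs

**Concentration.** Let $\xi_i$ be independent, centered, self-adjoint matrices with $\|\xi_i\|\le L$ and $\sum_i\mathbb E\xi_i^2\preceq\Omega$. For $t\ge\|\Omega\|^{1/2}+L/3$,

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le 8\,\frac{\mathrm{Tr}\,\Omega}{\|\Omega\|}\exp\Big(-\frac{t^2}{2\|\Omega\|+2Lt/3}\Big)$$

(Tropp, 2015, Theorem 7.7.1, applied to both signs). The bound passes to separable Hilbert spaces by finite-dimensional compression.

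Let $z_1,\dots,z_N$ be i.i.d. with $\|z\|^2\le4M$ and $\mathbb E[z\otimes z]\preceq I$. Take $L=4M$ and $\Omega=4MN(\mathbb E[z\otimes z]+e\otimes e)$ for a unit vector $e$. For $N\ge M\log M$, with probability at least $0.99$,

$$\Big\|\frac1N\sum_i z_i\otimes z_i-\mathbb E[z\otimes z]\Big\|\le C\sqrt{\frac{M\log M}{N}}.\tag{3}$$

**Hypercontractivity.** Write $\chi_I(x)=\prod_{i\in I}x_i$. On the uniform cube, $\mathbb E(\sum_Ia_I\chi_I)^4\le(\sum_I3^{|I|}a_I^2)^2$ (O'Donnell, 2014, Chapter 9).

**Matching Moments.** There is $c_1>0$ such that, for every even $L\ge2$, two probability measures $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $L$ and satisfy $\int|t|\,d(\pi_1-\pi_0)\ge c_1/L$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|t|$.

**Factorization.** If $A_1A_1^*\preceq A_2A_2^*$, then $A_1=A_2Z$ for a contraction $Z$ (Douglas, 1966).

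## B Proof of Lemma 1

**The input kernel.** On the cube, $k_X(x,x')=\sum_I\mu_I\chi_I(x)\chi_I(x')$, where

$$\mu_I=\beta\tanh(1/M)^{|I|},\qquad \beta=\Big(\frac{1+e^{-2/M}}2\Big)^{q+M}\in[e^{-2},1].$$

The vectors $e_I=\mu_I^{-1/2}\mathbb E[\chi_I(X)\phi(X)]$ are orthonormal, and $\phi(X)=\sum_I\sqrt{\mu_I}\chi_I(X)e_I$. Therefore

$$\Sigma_\gamma^{-1/2}(\phi(X)-\mathbb E\phi(X))=\sum_{I\ne\emptyset}\omega_I\chi_I(X)e_I,\qquad \omega_I^2=\frac{\mu_I}{\mu_I+\gamma}\le M^{1-|I|}.$$

Singletons share a common weight $\omega\in[c,1]$. Assumption 1 holds because $k_X\le1$. Since $3^{|I|}\omega_I^2\le3$, hypercontractivity gives Assumption 2 with $\kappa=9$. Let $\iota_U$ and $\iota_V$ send the coordinate vectors to the corresponding singleton vectors $e_I$.

For a Hilbert-valued function $H(X)$, define the operator $\mathcal G[H]$ by $e_I\mapsto\omega_I\mathbb E[H\chi_I]$ for $I\neq\emptyset$, and by zero on the orthogonal complement. Parseval's identity gives $\|\mathcal G[H]\|_F\le\|H\|_{L^2}$. This improves by a factor $M^{-1/2}$ if $H$ has no Fourier terms of degree one.

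**The label kernel.** Put $\Psi(a)=\mathbb E\psi_Y(a+\xi)$, so that $G_Y=\mathcal G[\Psi(U+\Theta V)]$ and $G_S=\mathcal G[\Psi(U)]$. With $h=q+2$ and $c_q=(q/h)^{q/2}\in[e^{-1},1]$, Gaussian integration gives

$$\langle\Psi(a),\Psi(a')\rangle=c_q\,e^{-\|a-a'\|^2/(2h)}.\tag{4}$$

Differentiating (4) yields $\|D\Psi(a)v\|^2=c_q\|v\|^2/h$ and $\|D^2\Psi(a)[v,v]\|^2=3c_q\|v\|^4/h^2$. In particular, $\Delta=G_Y-G_S$ satisfies $\|\Delta\|_F\le\varepsilon$.

Let $\bar D=\mathbb E\,D\Psi(U)$. Taylor's theorem gives

$$\Psi(U+\Theta V)-\Psi(U)=\bar D\Theta V+(D\Psi(U)-\bar D)\Theta V+R,\qquad\|R\|\le\|\Theta V\|^2/q.$$

The middle term has $L^2$ norm at most $\varepsilon$ and contains only Fourier terms of degree at least two. Also $\|R\|_{L^2}\le\sqrt3\,\varepsilon^2$, because $\mathbb E\|\Theta V\|^4\le3\|\Theta\|_F^4$. Hence

$$\|\Delta-\omega\bar D\Theta\iota_V^*\|_F\le\varepsilon/\sqrt M+\sqrt3\,\varepsilon^2.\tag{5}$$

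Now differentiate (4) in $a'$ and average $a'$ over $\{\pm1\}^q$. This gives $\langle\Psi(U),\bar Dv\rangle=\zeta\langle U,v\rangle$, where

$$\zeta=\frac{c_q}{h}\,e^{-2/h}\Big(\frac{1+e^{-2/h}}2\Big)^{q-1}\in[c/q,\,1/q].$$

Thus $G_S^*\bar D=\omega\zeta\iota_U$. Substituting this and (5) into $2B=G_S^*\Delta+\Delta^*G_S+\Delta^*\Delta$ proves (2) with $\alpha=q\omega^2\zeta/2$.

The positive eigenvalues of $\iota_U\Theta\iota_V^*+\iota_V\Theta^T\iota_U^*$ are the nonzero singular values of $\Theta$. This proves the last assertion. ∎

## C Proof of Theorem 2

Let $q=r$ and $\sigma=c_0(qM)^{1/4}/\sqrt n$, so that $\sigma\le c_0/\log M$. We choose the absolute constants in this order: $c_0$ and $c_2$ small, then $q_0$ large, then $M_0$ large.

Suppose first that $q\ge q_0$. Let $L$ be the smallest even integer with $2^L\ge100q$, and let $s=\lfloor c_2q/L\rfloor$. Take $\pi_0,\pi_1$ from Appendix A and put $m_i=\int|t|\,d\pi_i$. Under prior $i$, let

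$$\Theta=\sigma\sum_{j=1}^st_ju_jv_j^T.$$

Here $t_j\sim\pi_i$, $u_j$ is uniform on $\{\pm q^{-1/2}\}^q$, $v_j$ is uniform on $\{\pm M^{-1/2}\}^M$, and all are independent.

**The trade-offs are separated.** The triangle inequality gives $\|\Theta\|_*\le\sigma\sum_j|t_j|$. For the reverse direction, condition on the $t_j$ and absorb their signs into the $u_j$.

Write the polar decompositions $[u_1,\dots,u_s]=O_uP_u$ and $[v_1,\dots,v_s]=O_vP_v$. The matrices $P_u$ and $P_v$ are independent. Their expectations are scalar matrices, by invariance under signed permutations of the columns. The inequality $\sqrt x\ge(3x-x^2)/2$, applied to the Gram matrix $P_u^2$, gives

$$\mathbb E(P_u)_{jj}\ge\frac12\Big(3-1-\frac{s-1}q\Big)\ge1-\frac s{2q}.$$

The same bound holds for $P_v$, since $M\ge q$. Moreover,

$$\|\Theta\|_*\ge\mathrm{Tr}[O_u^T\Theta O_v]=\sigma\,\mathrm{Tr}[P_u\,\mathrm{diag}(|t_j|)\,P_v].$$

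So the nonnegative quantity $\sigma\sum_j|t_j|-\|\Theta\|_*$ has expectation at most $\sigma s^2/q$.

We also have $\mathrm{Var}(\sum_j|t_j|)\le s$ and $\mathbb E\|\Theta\|_F^2\le\sigma^2s$. Put $\Delta=\sigma s/(qL)$. Lemma 1 and $q\le M$ give, under prior $i$,

$$\mathbb E\Big|\mathcal T_r(1/2)-\frac{\alpha\sigma sm_i}q\Big|\le\frac\sigma q\Big(\frac{s^2}q+\sqrt s\Big)+C\Big(\frac{\sigma^2s}q+\sigma\sqrt{\frac s{qM}}\Big)\le C\Delta\Big(c_2+\frac L{\sqrt s}+\sigma L\Big).$$

Here $\sigma L\le Cc_0$, and $L/\sqrt s\to0$ as $q\to\infty$. The last bracket can therefore be made smaller than any prescribed constant. The two centers differ by at least $\alpha c_1\Delta$. By Markov's inequality, under each prior the trade-off lies within $\alpha c_1\Delta/4$ of its center with probability at least $0.95$. Note that $\Delta\ge c\sigma/\log^2(2q)$.

**The samples are close in distribution.** Let $\boldsymbol V$ be the $M\times n$ matrix of observed values of $V$. By (3), $\boldsymbol V\boldsymbol V^T\preceq2nI$ with probability at least $0.99$.

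Conditionally on inputs satisfying this inequality, the labels can be simulated from $Z=\sqrt{2n}\,\Theta+N$, where $N$ is a standard Gaussian matrix. Indeed, $Z\boldsymbol V/\sqrt{2n}$ equals $\Theta\boldsymbol V$ plus independent Gaussian rows with covariance $\boldsymbol V^T\boldsymbol V/(2n)\preceq I$, and we can add the missing noise. It therefore suffices to compare the two laws of $Z$.

Change the law of one $t_j$ at a time. Adding the other, independent summands cannot increase total variation. The total variation is thus at most $s$ times that for a single summand.

For a single summand, let $\ell_0,\ell_1$ be the likelihood ratios with respect to $N$, and let $\tau^2=2n\sigma^2=2c_0^2\sqrt{qM}$. Gaussian likelihood ratios with means $a$ and $b$ have inner product $e^{\langle a,b\rangle}$. With primes denoting independent copies,

$$\mathbb E(\ell_0-\ell_1)^2=\sum_{m\ge0}\frac{\tau^{2m}}{m!}\Big(\int t^m\,d(\pi_0-\pi_1)\Big)^2\,\mathbb E\langle u,u'\rangle^m\,\mathbb E\langle v,v'\rangle^m\le4\sum_{m>L}(2c_0^2)^m.\tag{6}$$

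To obtain the inequality, note that the odd terms vanish. For even $m$ we used $\mathbb E\langle u,u'\rangle^m\le(m-1)!!\,q^{-m/2}$, its analogue for $v$, and $((m-1)!!)^2\le m!$.

If $2c_0^2\le1/4$, each replacement costs at most $2^{-L}$ in total variation. The two laws of the sample are then within $0.01+s2^{-L}\le0.1$.

**Conclusion.** Threshold an estimator at the midpoint of the two centers. The resulting test has error probabilities summing to at least $0.9$. Under one of the priors, the estimator must therefore err by at least $\alpha c_1\Delta/4$ with probability at least $(0.9-0.1)/2>1/3$. The same holds for some fixed $\Theta$.

If $q<q_0$, take $s=1$, $\pi_0=\delta_0$ and $\pi_1=\delta_1$. Then (6) holds with $L=1$, so the total variation is again at most $0.1$ for small $c_0$. The trade-off is zero under the first prior. Under the second it is at least $\alpha\sigma/q_0-C(\sigma^2+\sigma/\sqrt M)\ge c\sigma$ for large $M_0$. The same testing argument applies. ∎

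## D Estimating the Trade-Off from Noisy Operators

Fix an integer $\ell\ge1$. Put $\eta=2^{-\ell}$ and $x_j=2^j\eta$. Let $I_0=[0,\eta]$, and let $I_j=(x_{j-1},x_j]$ for $1\le j\le\ell+9$. These intervals partition $[0,2^9]$. For $l\ge0$, define

$$h_{jl}(x)=\mathbf 1_{I_j}(x)\Big(\frac{x_j-x}{\eta+x_j}\Big)^l\in[0,2^{-l}].$$

Let $\mathcal F$ be the family of the $\ell(\ell+10)$ functions with $l<\ell$. Their sum is at most $2$.

Fix a symmetric contraction $W'$ on $\mathbb R^m$. For an operator $A$ into $\mathbb R^m$, and $\Lambda\succeq0$ on its domain, write

$$\Phi(A,\Lambda)=F_r(A^*W'A-\Lambda).$$

The next lemma compares two such models through their moments. The operators themselves may be far apart and may have different domains.

**Lemma 6.** Suppose that $\|A\|_F,\|A'\|_F\le\rho$ and $0\preceq\Lambda,\Lambda'\preceq2^9I$. Put

$$\delta=2\eta\rho^2+\sum_{h\in\mathcal F}\|Ah(\Lambda)A^*-A'h(\Lambda')A'^*\|_{(r)}.$$

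Then $|\Phi(A,\Lambda)-\Phi(A',\Lambda')|\le r\eta+2\rho\sqrt\delta+\delta$.

*Proof.* For $s\ge\eta$ and $x\in[0,2^9]$, a geometric series gives

$$\frac s{s+x}=\sum_j\sum_{l\ge0}\frac s{s+x_j}\Big(\frac{\eta+x_j}{s+x_j}\Big)^lh_{jl}(x).$$

The coefficients lie in $[0,1]$, and the terms with $l\ge\ell$ sum to a number in $[0,2\eta]$. Using matrix absolute values, define

$$N=2\eta AA^*+\sum_{h\in\mathcal F}\big|Ah(\Lambda)A^*-A'h(\Lambda')A'^*\big|,$$

so that $\|N\|_{(r)}\le\delta$. Put $A''=[A',N^{1/2}]$ and $\Lambda''=\Lambda'\oplus0$. For every $s\ge\eta$,

$$A(s+\Lambda)^{-1}A^*\preceq A'(s+\Lambda')^{-1}A'^*+N/s=A''(s+\Lambda'')^{-1}A''^*.$$

By the factorization lemma, $A(s+\Lambda)^{-1/2}=A''(s+\Lambda'')^{-1/2}Z$ for a contraction $Z$. The linear map $u\mapsto u''=(s+\Lambda'')^{-1/2}Z(s+\Lambda)^{1/2}u$ satisfies

$$A''u''=Au,\qquad\langle u'',(s+\Lambda'')u''\rangle\le\langle u,(s+\Lambda)u\rangle.$$

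It therefore maps any subspace on which $A^*W'A-\Lambda-s$ is positive definite injectively onto one on which $A''^*W'A''-\Lambda''-s$ is positive definite. So the second model has at least as many eigenvalues above $s$ as the first. Since $\Phi$ is the integral over $s>0$ of the minimum of $r$ and this count,

$$\Phi(A,\Lambda)\le r\eta+\Phi(A'',\Lambda'').$$

For a projection $\Pi$ of rank at most $r$, we have $\|[0,N^{1/2}]\Pi\|_F^2\le\delta$. Expanding $A''=[A',0]+[0,N^{1/2}]$ in the trace gives $\Phi(A'',\Lambda'')\le\Phi(A',\Lambda')+2\rho\sqrt\delta+\delta$. Exchanging the two models completes the proof. ∎

**Lemma 7.** Let $G:\mathcal H_X\to\mathcal H_Y\oplus\mathcal H_S$ be any operator with $\|G\|_F\le2$. Suppose we observe three i.i.d. finite-rank operators $\widehat G_i=G+E_i$, $i=0,1,2$, with

$$\mathbb EE_i=0,\qquad \mathbb E[E_i^*E_i]\preceq aI,\qquad\mathbb E\|E_i\|_F^2\le b,$$

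where $a,b\in(0,1]$ are known. Then $F_r(G^*WG)$ can be estimated within $C(rab)^{1/4}\log(2/a)$ with probability at least $0.95$.

*Proof.* Put $\varepsilon=(rab)^{1/4}$. If $r\ge b/a$, return $F_r(\widehat G_0^*W\widehat G_0)$. Its error is at most $\|E_0\|_F(4+\|E_0\|_F)$, which is at most $C\sqrt b\le C\varepsilon$ with probability $0.99$.

Otherwise let $k=\lceil\sqrt{rb/a}\,\rceil$. Then

$$r\le k,\qquad ka\le2\varepsilon^2,\qquad rb/k\le\varepsilon^2,\qquad ra\le\varepsilon^2\le1.\tag{7}$$

**Step 1: Reducing the number of unknown rows.** In each of $\mathcal H_Y$ and $\mathcal H_S$, take the leading $k$ left singular vectors of the corresponding block of $\widehat G_0$, or all of them if there are fewer. Let $P$ project onto their joint span and put $Q=I-P$. Both projections commute with $W$, and $\|Q\widehat G_0\|\le\|\widehat G_0\|_F/\sqrt k$. Define the observed operator

$$D=\widehat G_0^*QWQ\widehat G_0.$$

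For the analysis, let $R$ project onto the leading $k$ right singular vectors of $G$, so that $\|G(I-R)\|\le2/\sqrt k$. With probability at least $0.98$,

$$\|E_0\|_F\le10\sqrt b,\qquad\|E_0R\|_F\le10\sqrt{ka}.$$

Condition on a value of $\widehat G_0$ satisfying these inequalities. Then $\|\widehat G_0\|_F\le12$ and $\|D\|_*\le144$. We have the identities

$$D-G^*QWQG=(Q\widehat G_0)^*WE_0+E_0^*WQG,\qquad QG=Q\widehat G_0R+QG(I-R)-QE_0R.$$

Together with (7), they give

$$\|D-G^*QWQG\|_{(r)}\le\sqrt r\,\|E_0\|_F\big(2\|Q\widehat G_0\|+\|G(I-R)\|\big)+\|E_0\|_F\|E_0R\|_F\le C\varepsilon.$$

It remains to estimate $F_r(B_1)$, where $B_1=D+(PG)^*W(PG)$.

**Step 2: Shifting the spectrum.** Let $t$ be the $(r+2k)$-th largest positive eigenvalue of $D$, or zero if there are fewer. Put

$$\Lambda=(t-D)_+,\qquad A=\begin{bmatrix}PG\\(D-t)_+^{1/2}\end{bmatrix},\qquad W'=W|_{\mathrm{ran}\,P}\oplus I.$$

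We regard $A$ as a map into $\mathrm{ran}\,P\oplus\mathrm{ran}(D-t)_+$, a space of dimension $m\le5k$. Then $B_1-t=A^*W'A-\Lambda$, $\|A\|_F\le13$ and $\Lambda\preceq2^9I$.

If $t>0$, the quadratic form of $D-t$ is nonnegative on a subspace of dimension $r+2k$. This subspace meets $\ker(PG)$ in dimension at least $r$, so $B_1$ has $r$ eigenvalues that are at least $t$. Whether or not $t=0$, it follows that

$$F_r(B_1)=rt+\Phi(A,\Lambda).$$

Replacing $G$ by $\widehat G_i$ in $A$ gives observations $\widehat A_i=A+E_i'$ for $i=1,2$. Their errors are independent and centered. The operator $\Omega=\mathbb E[E_i'^*E_i']$ satisfies $\Omega\preceq aI$ and $\mathrm{Tr}\,\Omega\le b$.

**Step 3: Fitting the moments.** Take $\ell=\lceil\log_2(2/a)\rceil$ and $\rho=23$. Since $D$ has finite rank, $\Lambda$ has finitely many distinct eigenvalues $y_1,\dots,y_p$. Over $m\times m$ matrices $N_i\succeq0$ with $\sum_i\mathrm{Tr}\,N_i\le\rho^2$, minimize

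$$\sum_{h\in\mathcal F}\Big\|\sum_{i=1}^ph(y_i)N_i-\mathrm{sym}\big(\widehat A_1h(\Lambda)\widehat A_2^*\big)\Big\|_{(r)}.\tag{8}$$

From a minimizer, form $A'=[N_1^{1/2},\dots,N_p^{1/2}]$ and $\Lambda'=\bigoplus_iy_iI_m$. Then $A'h(\Lambda')A'^*=\sum_ih(y_i)N_i$. The estimator is

$$\widehat{\mathcal T}=rt+\Phi(A',\Lambda').$$

**Step 4: A nearby model fits well.** The residuals of the true model contain terms linear in the noise, which are too large to pass through the square root in Lemma 6. We absorb these terms into a small change of $A$.

Let $\Gamma$ project onto the span of the ranges of $h(\Lambda)A^*$ for $h\in\mathcal F$. It has rank at most $Ck\ell^2$ and does not depend on $E_1',E_2'$. Put $\bar E=(E_1'+E_2')/2$ and $\tilde A=A+\bar E\Gamma$. By (7),

$$\mathbb E\|\bar E\Gamma\|_F^2\le a\,\mathrm{rank}\,\Gamma\le C\varepsilon^2\ell^2.$$

Write $h$ for $h(\Lambda)$. Since $\Gamma hA^*=hA^*$, the linear terms cancel exactly:

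$$\tilde Ah\tilde A^*-\mathrm{sym}(\widehat A_1h\widehat A_2^*)=\bar E\Gamma h\Gamma\bar E^*-\mathrm{sym}(E_1'hE_2'^*).\tag{9}$$

The first terms on the right are positive semidefinite, and their traces sum over $\mathcal F$ to at most $2\|\bar E\Gamma\|_F^2$. For the second terms, independence gives

$$\mathbb E\|E_1'h_{jl}E_2'^*\|_F^2=\mathrm{Tr}[h_{jl}\Omega h_{jl}\Omega]\le4^{-l}ab.$$

Their norms $\|\cdot\|_{(r)}$ therefore have expected sum at most $2(\ell+10)\varepsilon^2$.

By Markov's inequality, with conditional probability at least $0.97$ all of the following hold:

- $\|\bar E\|_F\le10$;
- $\|\bar E\Gamma\|_F\le C\varepsilon\ell$;
- the norms $\|\cdot\|_{(r)}$ of (9) sum over $\mathcal F$ to at most $C\varepsilon^2\ell^2$.

On this event, the matrices $N_i=\tilde A\,\mathbf 1_{\{y_i\}}(\Lambda)\tilde A^*$ are feasible for (8) and have objective at most $C\varepsilon^2\ell^2$. By the triangle inequality, Lemma 6 applies to $(A',\Lambda')$ and $(\tilde A,\Lambda)$ with $\delta\le C\varepsilon^2\ell^2$. Since $r\eta\le ra\le\varepsilon$, it gives $|\Phi(A',\Lambda')-\Phi(\tilde A,\Lambda)|\le C\varepsilon\ell$.

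Finally, $|\Phi(\tilde A,\Lambda)-\Phi(A,\Lambda)|\le2\rho\|\bar E\Gamma\|_F\le C\varepsilon\ell$. Combining these bounds with Steps 1 and 2 proves the lemma. ∎

## E Proof of Theorem 3

We may assume $\kappa\le4M$. We construct the observations required by Lemma 7 with $a=C\kappa/n$ and $b=CM/n$.

**Centering and pilot whitening.** Pair the samples. For each pair put $z=(\phi(X)-\phi(X'))/\sqrt2$ and $g=(\psi-\psi')/\sqrt2$. Then $\mathbb E[z\otimes z]=\Sigma_{XX}$, $\mathbb E[g\otimes z]=G\Sigma_\gamma^{1/2}$ and $\|g\|^2\le4$. The vector $\Sigma_\gamma^{-1/2}z$ has squared norm at most $2M$, and fourth moment at most $2\kappa$ in every unit direction.

Let $\widehat\Sigma_\gamma$ be $\gamma I$ plus the average of $z\otimes z$ over $\lfloor n/4\rfloor$ pairs. By (3), with probability at least $0.99$, the operator $T=\widehat\Sigma_\gamma^{-1/2}\Sigma_\gamma\widehat\Sigma_\gamma^{-1/2}$ satisfies $\|I-T\|\le1/8$. Condition on such a pilot sample, and put $\Xi=I-T$ and $w=\widehat\Sigma_\gamma^{-1/2}z$. Then

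$$\|w\|^2\le3M,\qquad\mathbb E[w\otimes w]\preceq2I,\qquad\mathbb E\langle w,u\rangle^4\le3\kappa\|u\|^4.\tag{10}$$

With $H=\mathbb E[g\otimes w]$, we have $\|H\|_F\le3/2$ and $HT^{-1/2}=GO$, where $O=\Sigma_\gamma^{1/2}\widehat\Sigma_\gamma^{-1/2}T^{-1/2}$ is unitary. So $HT^{-1/2}$ defines the same trade-off as $G$.

**Debiasing.** Let $\ell=\lceil\log_2n\rceil$. Take disjoint batches of unused pairs, of sizes

$$n_j=\Big\lfloor\frac n{40}\Big(2^{-j}+\frac1{\ell+1}\Big)\Big\rfloor,\qquad 0\le j\le\ell.$$

Three such collections and the pilot use at most $19n/40$ pairs. Our hypothesis on $n$ gives $n_j\ge26M$ and $n_j\ge c2^{-j}n$.

Let $\widehat H$ be the average of $g\otimes w$ over batch $0$. For $j\ge1$, let $\Xi_j$ be $I-\gamma\widehat\Sigma_\gamma^{-1}$ minus the average of $w\otimes w$ over batch $j$. Then $\Xi_j$ is self-adjoint, $\mathbb E\Xi_j=\Xi$, and

$$\mathbb E\|\Xi_ju\|^2\le\Big(\frac1{64}+\frac{6M}{n_j}\Big)\|u\|^2\le\frac14\|u\|^2.\tag{11}$$

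Write $(1-x)^{-1/2}=\sum_{l\ge0}\beta_lx^l$, where $0<\beta_l\le1$. Define the finite-rank operator

$$\widehat G=\widehat H\sum_{l=0}^\ell\beta_l\,\Xi_1\cdots\Xi_l.$$

Independence gives $\mathbb E\widehat G=H\sum_{l\le\ell}\beta_l\Xi^l$. Hence $\|\mathbb E\widehat G-GO\|_F\le1/n$ and $\|\mathbb E\widehat G\|_F\le2$.

**Variance.** Let $\mathbb E_j$ integrate over batch $j$, and put $Z_j=\sum_{l=j}^\ell\beta_l\Xi_{j+1}\cdots\Xi_l$. Then

$$\widehat G-\mathbb E_0\widehat G=(\widehat H-H)Z_0,\qquad\widehat G-\mathbb E_j\widehat G=L_j(\Xi_j-\Xi)Z_j\quad(j\ge1),$$

where $L_j=\widehat H\Xi_1\cdots\Xi_{j-1}$. The factors in each product are independent.

For fixed $L$ and $v$, (10) and the Cauchy–Schwarz inequality, applied to each row of $L$, give

$$\mathbb E\|(\widehat H-H)v\|^2\le\frac{8\|v\|^2}{n_0},\qquad\mathbb E\|L(\Xi_j-\Xi)v\|^2\le\frac{3\kappa\|L\|_F^2\|v\|^2}{n_j},$$

$$\mathbb E\|\widehat H-H\|_F^2\le\frac{12M}{n_0},\qquad\mathbb E\|L(\Xi_j-\Xi)\|_F^2\le\frac{6M\|L\|_F^2}{n_j}.$$

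By (11), $\mathbb E\|L_j\|_F^2\le C4^{-j}$, and both $\mathbb E\|Z_ju\|^2$ and $\mathbb E\|Z_j^*u\|^2$ are at most $4\|u\|^2$.

Apply the Efron–Stein inequality, $\mathbb E\|F-\mathbb EF\|^2\le\sum_j\mathbb E\|F-\mathbb E_jF\|^2$, to $F=\widehat Gu$ and to $F=\widehat G$ in Hilbert–Schmidt norm. Since $\sum_j4^{-j}/n_j\le C/n$,

$$\mathbb E\|(\widehat G-\mathbb E\widehat G)u\|^2\le\frac{C\kappa}n\|u\|^2,\qquad\mathbb E\|\widehat G-\mathbb E\widehat G\|_F^2\le\frac{CM}n.$$

Lemma 7 now applies to $\mathbb E\widehat G$, using the three independent copies of $\widehat G$. Replacing $\mathbb E\widehat G$ by $GO$ changes the trade-off by at most $C/n$. ∎

## F Proof of Theorem 4

Put $z_i=\Sigma_\gamma^{-1/2}(\phi(X_i)-\mathbb E\phi(X))$, so that $\|z_i\|^2\le4M$. Let bars denote sample means. In whitened coordinates, the empirical cross-covariance and regularized covariance are

$$\widehat G=\overline{\psi\otimes z}-\bar\psi\otimes\bar z,\qquad\widehat T=I+\overline{z\otimes z}-\mathbb E[z\otimes z]-\bar z\otimes\bar z.$$

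With $\widehat B=\widehat G^*W\widehat G$, we have $\mathcal T_r^{\rm emp}(\lambda)=F_r(\widehat T^{-1/2}\widehat B\widehat T^{-1/2})$. By (3) and Markov's inequality, with probability at least $0.97$,

$$\|\widehat G-G\|_F\le C\sqrt{M/n},\qquad\|\widehat T-I\|\le C\sqrt{M\log M/n}\le1/2.\tag{12}$$

**(i)** Represent a subspace by an isometry $R:\mathbb R^j\to\mathcal H_X$ in whitened coordinates. Its population objective is $\mathrm{Tr}[R^*BR]$, and its empirical objective is $\mathrm{Tr}[(R^*\widehat TR)^{-1}R^*\widehat BR]$. On (12), these differ by at most

$$\|\widehat B-B\|_*+2\|\widehat T-I\|\,\|\widehat B\|_*\le C\sqrt{M\log M/n},$$

uniformly in $R$ and $\lambda$. Both claims follow.

**(ii)** Let $\rho=c_0\sqrt{M/n}$ with $c_0=1/100$. Take $\Theta=\theta^T$, where $\theta=\rho\,b/\sqrt M$ and $b$ is uniform on $\{\pm1\}^M$.

Flipping one $b_j$ changes the law of the sample by Kullback–Leibler divergence $2n\rho^2/M=2c_0^2$. Pinsker's inequality and convexity of total variation give $\mathbb E|\mathbb E[b_j\mid\text{data}]|\le c_0$. Hence $\mathbb E\|\mathbb E[\theta\mid\text{data}]\|\le\rho\sqrt{c_0}$.

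Let $e=\iota_U1$. For large $M_0$, the right side of (2) is at most $0.01\alpha\rho$, so $\mathcal T_r(1/2)\ge0.99\alpha\rho$. Let $\Pi$ be the whitened projection chosen by the learner, and put $x=\mathrm{Tr}[\Pi B]/(\alpha\rho)$. The whitening does not depend on $\theta$. By (2), $x\ge-1.01$ and

$$\mathbb Ex\le\frac2\rho\,\mathbb E\langle\theta,\iota_V^*\Pi e\rangle+0.01\le2\sqrt{c_0}+0.01=0.21.$$

If $x\ge0.9$ had probability at least $2/3$, then $\mathbb Ex>0.26$, a contradiction. So the regret is at least $0.09\alpha\rho$ with probability at least $1/3$ under the prior, and hence for some fixed $\theta$.

**(iii)** At $\Theta=0$ we have $G_Y=G_S$, so $B=0$. Exchanging $Y$ and $S$ preserves the law of the sample and negates $\widehat B$. With probability at least $1/2$, the largest eigenvalue of $\widehat B$ therefore equals $\|\widehat B\|$. On this event and (12),

$$\mathcal T_r^{\rm emp}(1/2)\ge\tfrac12\|\widehat B\|\ge\tfrac12\|\iota_V^*\widehat Be\|\ge\tfrac12\|(\widehat G\iota_V)^*WGe\|-CM/n,$$

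where the last step uses $G\iota_V=0$.

The $j$-th coordinate of $(\widehat G\iota_V)^*WGe$ is $\frac\omega n\sum_iV_{ij}(\zeta_i-\bar\zeta)$, where

$$\zeta_i=\tfrac\omega4\,\big\langle\psi_Y(Y_i)-\psi_S(S_i),\ \Psi(1)-\Psi(-1)\big\rangle.$$

The $\zeta_i$ are bounded, i.i.d. and independent of the $V_{ij}$. Their variance is at least $c$, because $\Psi(1)-\Psi(-1)$ is a fixed nonconstant continuous function. Their empirical variance $\hat v$ is thus at least $c$ with probability at least $0.99$.

Given the $\zeta_i$, the $M$ coordinates are independent Rademacher sums with variance $\omega^2\hat v/n$ and kurtosis at most $3$. By Chebyshev's inequality, their squares sum to at least $M\omega^2\hat v/(2n)$ with probability at least $1-8/M$. Since $M/n\le1/\log^2M$, the term $CM/n$ is negligible for large $M_0$. The intersection of all these events has probability at least $1/3$. ∎

## G Proof of Theorem 5

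Use the kernel $e^{-(x-x')^2/2}$ for all three variables, and take $\gamma=1/M$. For $p\in[1,2]$, let $|X|=1$ with probability $p\gamma$ and $|X|=\sqrt\gamma$ otherwise. Let $Y=\mathrm{sign}(X)$ be uniform and independent of $|X|$, and let $S$ be constant.

Put $\phi_o(t)=(\phi(t)-\phi(-t))/2$, $y=\phi_o(1)$ and $x=\phi_o(\sqrt\gamma)/\sqrt\gamma$. The even and odd functions form orthogonal subspaces of $\mathcal H_X$, and both are invariant under $\Sigma_{XX}$. On the odd subspace, $\Sigma_{XX}=\gamma\,(p\,y\otimes y+(1-p\gamma)\,x\otimes x)$. Moreover, $\Sigma_{YX}=\sqrt\gamma\;y\otimes m$ with $m=p\sqrt\gamma\,y+(1-p\gamma)x$. Hence, for every $r$,

$$\mathcal T_r(1/2)=\tfrac12\|y\|^2\,\big\langle m,\ (I+p\,y\otimes y+(1-p\gamma)\,x\otimes x)^{-1}m\big\rangle.$$

This expression is smooth in $(p,\sqrt\gamma,x)$. As $\gamma\to0$, the vector $x$ converges to $x_0=\phi'(0)$, which satisfies $\|x_0\|=1$ and $\langle x_0,y\rangle=e^{-1/2}$. The derivative in $p$ therefore converges, uniformly on $[1,2]$, to

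$$-\tfrac12\|y\|^2\,\big\langle y,(I+x_0\otimes x_0+p\,y\otimes y)^{-1}x_0\big\rangle^2.$$

By the Sherman–Morrison formula, the inner product equals

$$\frac{\langle y,x_0\rangle}{2\big(1+p\langle y,(I+x_0\otimes x_0)^{-1}y\rangle\big)}\ge\frac{e^{-1/2}}6.$$

So the derivative is at most $-c$ when $M\ge M_0$.

Take $p=1$ and $p=1+\delta$ with $\delta=0.1\sqrt{M/n}$. The two trade-offs differ by at least $c\delta$. The Kullback–Leibler divergence between the two samples is at most $2n\delta^2\gamma=0.02$, so their total variation is at most $0.1$. Thresholding an estimator at the midpoint of the two values proves the theorem. ∎
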